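# The price of collapsing levels in ANOVA with pairwise penalties

Claude

*Autonomous unpublished manuscript*

SUMMARY. The levels of a factor are often collapsed by penalizing all of their pairwise differences, as in the CAS-ANOVA procedure of Bondell and Reich. This paper determines how small the maximum risk of such a procedure can be made by changing its weights or its penalty. The setting is a balanced normal one-way layout with $p$ levels and known variance. Each pair is penalized through a common function of its fitted and observed differences, nondecreasing in the former, and the criterion is minimized globally. Two tied levels, analyzed alone, may be separated with probability at most $\alpha$. As $p\to\infty$ and $\alpha\to0$, the smallest maximum risk, in units of the squared least significant difference, is asymptotic to $p^3/12$ for non-adaptive convex penalties and to $(3/2)^{2/3}p^{5/3}/5$ for adaptive convex penalties. Without convexity these become $p^2/6$ and $\pi p^{3/2}/(8\sqrt2)$. The adaptive CAS-ANOVA attains $p^2/4$, and its shrinkage is greatest at the zeros of a Hermite polynomial. Weights that also count neighboring levels reduce the order to $p$ and retain the oracle property for separated groups.

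KEY WORDS: ANOVA; Degrees of freedom; Fusion penalty; Hermite polynomials; Maximum risk; Oracle property.

## 1. Introduction

After finding that a factor affects a response, an investigator usually wants to sort its levels into groups. Bondell and Reich (2009) obtain the groups from the fit itself, by placing a weighted $L_1$ penalty on every pairwise difference. Their adaptive CAS-ANOVA uses the reciprocals of the least squares differences as weights, and it has an oracle property for a fixed number of levels.

Many variants have followed. Gertheiss and Tutz (2010) extended the approach to ordinal factors. Hocking et al. (2011) and Chiquet, Gutierrez and Rigaill (2017) used weights that decay faster. Shen and Huang (2010) and Ma and Huang (2017) replaced the absolute value by a concave function. These changes are meant to reduce the pull between levels that truly differ. The question considered here is how far that pull can be reduced.

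The oracle property is known to have a cost. Consistent selection makes the maximum risk diverge relative to that of least squares (Yang, 2005; Leeb and Pötscher, 2008). Pötscher and Schneider (2009) and Amann and Schneider (2023) found the uniform rate of the adaptive LASSO in fixed dimension. For all-pairs fusion with equal weights, Tan and Witten (2015) bounded the error in terms of the penalty at the truth. These results do not identify the best pairwise penalty, or its cost as the number of levels grows. To my knowledge, neither has been determined before.

An example shows where the difficulty lies. Let $g$ be the 5% least significant difference. Suppose that 28 observed means fall on six points spaced $g$ apart, with multiplicities $3,5,6,6,5,3$. The chi-squared statistic for the factor is 484 on 27 degrees of freedom. Nevertheless, every convex pairwise penalty that would collapse a lone pair at distance $g$ removes this factor entirely. Only neighboring pairs are needed to produce the collapse, so downweighting distant pairs cannot prevent it.

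This paper turns the example into sharp bounds on the maximum risk over four classes of pairwise penalties, in the balanced normal one-way layout. For $L_1$ penalties with nonincreasing weights, a version of the bound survives arbitrary data-driven tuning. The proofs rest on the fact that the number of close pairs straddling a point grows as the square of the local density of levels. The same squared density appears in the continuum limit of graph total variation (García Trillos and Slepčev, 2016).

The class of procedures is defined in §2, and the main bounds are stated in §3. The adaptive CAS-ANOVA and a modification of it are treated in §4, and exact examples follow in §5. The Appendix contains the proofs.

## 2. Pairwise penalties

### 2.1 *The procedures*

Consider a balanced one-way layout with normal errors and known variance. Measured in standard errors, the level means are independent variables $y_i\sim N(\theta_i,1)$, $i=1,\dots,p$. Write $d_{ij}=|y_i-y_j|$.

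A *pairwise penalty* is a measurable function $P(t;d)\in[0,\infty]$ of $t,d\ge0$ that is nondecreasing and lower semicontinuous in $t$, with $P(0;d)=0$. It includes the tuning constant and may depend on $p$. Its fit $b$ is a measurable choice of global minimizer of

$$
\tfrac12\|y-v\|^2+J(v),\qquad J(v)=\sum_{i<j}P(|v_i-v_j|;d_{ij}). \tag{1}
$$

The penalty is *convex* if it is convex in $t$, and *non-adaptive* if it does not depend on $d$. No monotonicity or continuity in $d$ is assumed. A *group* is a maximal set of levels with the same fitted value. The maximum risk is

$$
\mathcal R(P)=\sup_{\theta\in\mathbb R^p}E_\theta\|b-\theta\|^2 .
$$

For least squares it equals $p$.

Up to centering, the standard CAS-ANOVA has $P=\lambda t$ and the adaptive version has $P=\lambda t/d$. In a balanced complete factorial design the additive criterion separates over factors, so (1) describes each factor.

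### 2.2 *Calibration*

Penalties must be compared at equal ability to collapse levels. With only two levels, at distance $d$, the constant fit minimizes (1) exactly when

$$
P(t;d)\ge t(2d-t)/4\quad\text{for all }t\ge0. \tag{2}
$$

Let $D$ be the set of such $d$. The penalty has *level* $\alpha$ if $\Pr(\sqrt2|Z|\notin D)\le\alpha$ for a standard normal $Z$. The corresponding least significant difference is

$$
g=\sqrt2\,\Phi^{-1}(1-\alpha/2),
$$

and $g^2\sim4\log(1/\alpha)$ as $\alpha\to0$.

Suppose that $P=f(d)t$ with $f$ nonincreasing. Then two levels can form a group among $p$ levels only if their distance is in $D$ (Lemma 4). For these penalties, consistent recovery of a structure containing a true group of size two therefore requires $\alpha\to0$.

## 3. The smallest attainable maximum risk

### 3.1 *Four classes of penalties*

Put

$$
\kappa_1=\tfrac15(3/2)^{2/3}\approx0.262,\qquad \kappa_2=\frac{\pi}{8\sqrt2}\approx0.278.
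$$

THEOREM 1. *Let $p\to\infty$ and $\alpha\to0$, at any relative rate. In each class below, the infimum of $\mathcal R(P)$ over pairwise penalties of level $\alpha$ is $1+o(1)$ times the stated value. The penalty in the last column attains this value asymptotically.*

| | Class | Smallest maximum risk | Attained by |
|---|---|---|---|
| a. | Convex and non-adaptive | $g^2p^3/12$ | $gt/2$ |
| b. | Non-adaptive | $g^2p^2/6$ | $(g^2/4)\,1\{t>0\}$ |
| c. | Convex | $\kappa_1g^2p^{5/3}$ | $(gt/2)\,1\{d\le g\}$ |
| d. | All pairwise penalties | $\kappa_2g^2p^{3/2}$ | $(g^2/4)\,1\{t>0,\ d\le g\}$ |

Part (c) gives the limit of what can be gained by changing the weight function in CAS-ANOVA. Part (b) covers the truncated LASSO, SCAD and minimax concave penalties applied to all pairs. Part (d) shows that combining adaptivity with nonconvexity still leaves a risk inflation of order $g^2\sqrt p$ over least squares.

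The exponents in (c) and (d) have a simple explanation. Spread the levels over $L$ points spaced $g$ apart, so that about $(p/L)^2$ close pairs straddle a cut. Under an $L_1$ penalty these pairs resist with force of order $g(p/L)^2$, while the data pull with force of order $pgL$. The two balance at $L=p^{1/3}$. Under a bounded penalty the comparison is between a cost $g^2(p/L)^2$ and a gain $pg^2L^2$, which balance at $L=p^{1/4}$. Complete collapse incurs loss of order $pg^2L^2$ in both cases.

### 3.2 *Tuning from the data*

In Theorem 1 the penalty is fixed in advance, whereas in practice it is tuned, for instance by BIC. The next result allows the whole weight function to be chosen after seeing the data.

THEOREM 2. *Fix $c<4\kappa_1$ and let $m=\lfloor p/\log p\rfloor$. Let the first $2m$ means form $m$ tied pairs, at arbitrary locations. The other means can be chosen so that, with probability tending to one as $p\to\infty$, the following holds simultaneously for all nonincreasing $f:(0,\infty)\to[0,\infty)$. If the fit for $P=f(d)t$ has each of the $m$ pairs as a group, then*

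$$
\|b-\theta\|^2\ge c\,p^{5/3}\log p .
$$

The pairs may be arbitrarily far from each other and from the remaining levels, so that they are easy to recognize. Within this family, any tuning rule either misreports one of them or incurs the stated loss.

## 4. The adaptive CAS-ANOVA and a modification

### 4.1 *Shrinkage and degrees of freedom*

The penalty $\lambda t/d$ collapses a lone pair when $d^2\le2\lambda$, so set $\lambda=g^2/2$. Let $K$ be the number of groups and $N$ the number of pairs with different fitted values. The degrees of freedom of the centered fit are $\mathrm{df}=\sum_i\operatorname{cov}(b_i-\bar b,y_i)$. Let $\xi$ be the vector of zeros of the Hermite polynomial $He_p$, which is orthogonal under the standard normal density.

THEOREM 3. *For $p\ge2$, the adaptive CAS-ANOVA has the following properties.*

*a. For distinct observed means, $\|y-b\|^2\le g^2p(p-1)/4$. Equality holds if and only if $y-\bar y\mathbf 1$ is a permutation of $g\xi/2$.*

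*b. As $g\to\infty$, its maximum risk is $\{1+o(1)\}g^2p(p-1)/4$, uniformly in $p$.*

*c. For every $\theta$,*
$$
E(K-1)\le \mathrm{df}\le E(K-1+N)\le (p-1)(p+2)/2 .
$$
*For fixed $p$, $\sup_\theta\mathrm{df}\to(p-1)(p+2)/2$ as $g\to\infty$.*

The reciprocal weights thus gain a factor of order $p$ over the standard version. They come within a factor $3/2$ of the best non-adaptive penalty, convex or not, but miss the best convex penalty by a factor of order $p^{1/3}$.

Bondell and Reich estimate the degrees of freedom by $K-1$. Part (c) shows that the true value can approach $(p+2)/2$ times the largest possible value of that count. Bernardi, Canale and Stefanucci (2025) derived the corresponding extra term for the ordinary adaptive LASSO, and the inequality in (a) parallels a bound of Amann and Schneider (2023). The additions here are the sharp values for collapsing and the configuration that attains them.

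### 4.2 *Weights that count neighbors*

The bounds in §3 arise because the penalty on a pair ignores how many other levels are nearby. Let $\nu(x)=\#\{l:|y_l-x|\le g\}$, and use $J(v)=\sum_{i<j}w_{ij}|v_i-v_j|$ with

$$
w_{ij}=\frac{g\,1\{d_{ij}\le g\}}{\max\{\nu(y_i),\nu(y_j)\}} . \tag{3}
$$

This is the local-degree normalization used in distributed averaging (Xiao and Boyd, 2004). The criterion is still a CAS-ANOVA quadratic program, and it collapses a lone pair exactly when $d\le g$. It is not a pairwise penalty in the sense of §2.

PROPOSITION. *With the weights (3), $|b_i-y_i|\le g$ for every $i$, and the maximum risk is at most $p(g+1)^2$. If distinct values of $\theta$ differ by more than $2g$, then with probability at least $1-\alpha p(p-1)/2$ the fit has the true groups and equals least squares on those groups.*

Taking $g^2=9\log p$ gives the oracle property as $p\to\infty$ for groups separated in this way, with maximum risk $O(p\log p)$.

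## 5. Examples

For even $L$, place $n_k=k(L+1-k)/2$ observed means at $g\{k-(L+1)/2\}$, for $k=1,\dots,L$. Call these sets of levels $C_k$. Since $n_{k-1}-n_{k+1}=2k-L-1$, every vector $v$ satisfies

$$
\langle y,v\rangle=\frac g2\sum_{k<L}\ \sum_{i\in C_k,\,j\in C_{k+1}}(v_j-v_i).
$$

If $P$ is convex and $g\in D$, then (2) gives $P(t;g)\ge gt/2$. Hence $\langle y,v\rangle\le J(v)$, and the fit is zero. The case $L=6$ is the example of §1, with $\|y\|^2=63g^2$. Under the weights (3), the fitted values for these data span at least $3g$, so the factor is retained.

The effects in Theorem 3 are present with few levels. For eight levels, as in the main factor of Bondell and Reich's simulation, the adaptive procedure can remove a factor whose sum of squares is $14g^2$. Its degrees of freedom can approach 35, while $K-1$ never exceeds 7.

## 6. Discussion

Refinements of an all-pairs penalty can lower the exponent of $p$ in the maximum risk from $3$ to $5/3$ with convexity, and to $3/2$ without it. Further progress requires leaving this class. The weights (3) do so, as do penalties based on ordered coefficients (Ke, Fan and Wu, 2015; Stokell, Shah and Tibshirani, 2021), to which the lower bounds do not apply.

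The results concern worst-case configurations, and a pairwise penalty may do well when there are a few well-separated groups. For nonconvex criteria, the lower bounds extend to any fit whose criterion value is no larger than that of the best constant fit. They do not cover arbitrary local minimizers. Sharp constants for unbalanced designs are not obtained here.

## Appendix

### A.1 *Preliminary results*

Write $z=y-\theta$. For $d\in D$, (2) and monotonicity in $t$ give

$$
P(t;d)\ge \tfrac d4\min(t,d),\qquad\text{and}\qquad P(t;d)\ge \tfrac{d}{2}\,t\ \text{ if $P$ is convex}. \tag{4}
$$

The second bound holds because $P(t;d)/t$ is then nondecreasing.

When $J(v)=\sum_{i<j}w_{ij}|v_i-v_j|$, the fit is characterized by

$$
y_i-b_i=\sum_j\phi_{ij},\quad \phi_{ij}=-\phi_{ji},\quad|\phi_{ij}|\le w_{ij},\quad \phi_{ij}=w_{ij}\ \text{ if }b_i>b_j. \tag{5}
$$

Consequently $\langle y-b,v\rangle\le J(v)$ for all $v$. Equality holds when $v_i$ is a nondecreasing function of $b_i$.

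Sorting and the Cauchy–Schwarz inequality give, for $x\in\mathbb R^n$,

$$
\sum_{i<j}|x_i-x_j|=\sum_i(2i-n-1)x_{(i)}\le\{n(n^2-1)/3\}^{1/2}\|x\|. \tag{6}
$$

LEMMA 1. *Let $0<\epsilon<1$. If $\langle r,v\rangle\le(1-\epsilon)\{\frac12\|v\|^2+J(v)\}$ for every $v$, then $\|b\|\le2\|y-r\|/\epsilon$.*

*Proof.* Comparison with $v=0$ in (1) gives $\frac12\|b\|^2+J(b)\le\langle y,b\rangle$. Subtracting the hypothesis at $v=b$ leaves $\frac\epsilon2\|b\|^2\le\langle y-r,b\rangle$. ∎

LEMMA 2. *Let $y_1\le\dots\le y_n$, and let $r$ satisfy $\sum r_i=0$ and $S:=\|r\|^2\le\langle r,y\rangle$. Put $R_j=|\sum_{i>j}r_i|$ and $j(x)=\#\{i:y_i\le x\}$, and let $\nu(x)$ count the $y_i$ within $g$ of $x$. Suppose that nonnegative numbers $\psi_0,\dots,\psi_n$ satisfy $R_{j(x)}\le\nu(x)\psi_{j(x)}/(2g)$ for all $x$. Then, for every $A\ge1$,*

$$
S\le\sum_{i=1}^n\max_{|j-i|\le A}\psi_j+gn^{3/2}S^{1/2}/A .
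$$

*Proof.* Summation by parts gives $S\le\int R_{j(x)}\,dx$. Since $\int\nu=2gn$, the set $\{\nu>A\}$ has length at most $2gn/A$. On this set use $R_j\le(nS)^{1/2}/2$. Elsewhere, every index $i$ counted by $\nu(x)$ has $|i-j(x)|\le A$, and each index is counted on a set of length at most $2g$. ∎

For a density $h$ with distribution function $F$, write $U(x)=\int_x^\infty th(t)\,dt$.

LEMMA 3. *There are even densities $h_1,h_2$, each continuous and positive on a bounded open interval and zero outside it, with variances $\kappa_1,\kappa_2$, such that on these intervals*

$$
U=\frac{h^2}{2}\ \text{ for }h=h_1,\qquad \frac{U^2}{F(1-F)}=\frac{h^2}{2}\ \text{ for }h=h_2. \tag{7}
$$

*If mass $\delta/2$ is removed from each tail and the density is renormalized, the respective left sides are at most $(1-\delta)h^2/2$ for the new density.*

*Proof.* Take $h_1(x)=(\rho^2-x^2)_+/2$ with $\rho^3=3/2$. Then $U=(\rho^2-x^2)^2/8$ on the support, and the variance is $\rho^2/5=\kappa_1$.

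For $h_2$, let $\omega(s)=\{s(1-s)/2\}^{1/2}$. Taliaferro (1979) proved that if $\omega$ is positive and continuous on $(0,1)$, with $\int s(1-s)\omega(s)\,ds<\infty$, then

$$
G''=-\omega/G,\qquad G(0)=G(1)=0,
$$

has a solution in $C[0,1]\cap C^2(0,1)$ that is positive on $(0,1)$. The difference of two solutions cannot have a positive maximum, so $G$ is unique and symmetric about $1/2$. Concavity bounds $G$ below by a multiple of $s(1-s)$. Hence $G''$ is integrable and $G'$ is bounded.

Let $h_2$ have quantile function $-G'$. At $x=-G'(s)$ one has $F=s$, $U=G(s)$ and $h_2=G(s)/\omega(s)$, which gives (7). The variance is $\int G'^2=-\int GG''=\int\omega=\kappa_2$.

Trimming multiplies $h^2$ by $(1-\delta)^{-2}$, so it suffices to show that it multiplies each left side by at most $(1-\delta)^{-1}$. This is clear for $U$. The second left side equals $F(1-F)$ times the squared difference of the conditional means above and below $x$. Trimming reduces that difference. It multiplies $F(1-F)$ by at most $(1-\delta)^{-1}$, because $st/(s+t)$ is increasing in each of the two masses $s,t$. ∎

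The order preservation in the next lemma is due to Chiquet et al. (2017). A short proof is included.

LEMMA 4. *Let $y_1<\dots<y_p$ and $w_{ij}=f(d_{ij})$, with $f$ finite, nonnegative and nonincreasing. Then $b$ is the isotonic regression of the numbers $y_i-\sum_{j\ne i}\operatorname{sign}(i-j)w_{ij}$. If two levels at distance $d$ form a group, then $d\le2f(d)$.*

*Proof.* Replace each $|v_j-v_i|$, $i<j$, by $(v_j-v_i)_+$. The new criterion is no larger than (1), and it agrees with (1) on nondecreasing vectors.

Suppose that its minimizer has $v_k>v_{k+1}$. Since $f$ is nonincreasing, swapping these coordinates does not increase the terms joining them to any third level. By convexity, neither does averaging them. Averaging leaves their mutual term at zero and strictly reduces the squared error, which is a contradiction.

The minimizer is therefore nondecreasing and equals $b$. The penalty is linear on nondecreasing vectors, which gives the isotonic form. If $\{k,k+1\}$ is a group, subtract equation $k$ in (5) from equation $k+1$. Every third level contributes a nonpositive term, so $d\le2\phi_{k+1,k}\le2f(d)$. ∎

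### A.2 *Proof of the upper bounds in Theorem 1*

Each listed penalty has $D=[0,g]$ and so has level $\alpha$. Put $r=y-b$. If $\|r\|^2\le B$ for all $y$, the risk is at most $(\sqrt B+\sqrt p)^2$. It therefore suffices to bound $\|r\|^2$ uniformly.

*Part (a).* By (5), $\|r\|^2\le(g/2)\sum_{i<j}|r_i-r_j|$. Then (6) gives $\|r\|^2\le g^2p(p^2-1)/12$.

*Parts (b) and (d).* Each group is fitted by its mean, since moving it there cannot increase the penalty. Consider one group, with $n$ sorted levels and residual sum of squares $S$, and use the notation of Lemma 2 within it. Splitting the group after its $j$th level lowers the quadratic term in (1) by $nR_j^2/\{2j(n-j)\}$. This cannot exceed the added penalty.

In (b) the added penalty is at most $g^2j(n-j)/4$, so $R_j\le gj(n-j)/\sqrt{2n}$. Thus

$$
S=\sum_{j<n}R_j(y_{j+1}-y_j)\le \frac{g}{\sqrt{2n}}\sum_{i<j}|r_i-r_j|,
$$

and (6) gives $S\le g^2(n^2-1)/6$.

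In (d), at most $\nu(x)^2/4$ penalized pairs straddle $x$, so a split there adds at most $g^2\nu(x)^2/16$. Lemma 2 applies with $\psi_j=g^2\{j(n-j)/(2n)\}^{1/2}$. By concavity $\sum_i\psi_i\le\kappa_2g^2n^{3/2}$, and $|\psi_j-\psi_i|\le g^2|j-i|^{1/2}$. Taking $A=n^{7/8}$ gives

$$
S\le g^2(\kappa_2n^{3/2}+n^{23/16})+gn^{5/8}S^{1/2}.
$$

Hence $S\le g^2(\kappa_2n^{3/2}+Cn^{23/16})$ for an absolute constant $C$. Summing over groups proves both parts.

*Part (c).* Sort all $p$ levels and let $S=\|r\|^2$. By (5), $\sum r_i=0$, $S=\langle r,y\rangle-J(b)\le\langle r,y\rangle$, and $R_{j(x)}\le g\nu(x)^2/8$. Lemma 2 therefore applies with $\psi_j=(g^3R_j/2)^{1/2}$.

Let $R$ be the piecewise linear function on $[0,1]$ with $R(j/p)=R_j$. It vanishes at both ends, and $\int R'^2\le pS$. Take $h=h_1$, for which $\int h^2/2=\int U=\kappa_1$. Two applications of the Cauchy–Schwarz inequality give

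$$
\int_0^1(R/2)^{1/2}=\int\{R(F(x))/2\}^{1/2}h(x)\,dx\le\Big\{\kappa_1\int R(F(x))\,dx\Big\}^{1/2},
$$

$$
\int R(F(x))\,dx=-\int xR'(F(x))h(x)\,dx\le(\kappa_1pS)^{1/2}.
$$

Since $\sqrt R$ is concave on each linear piece, it follows that

$$
\sum_i\psi_i\le\kappa_1^{3/4}g^{3/2}p^{5/4}S^{1/4}.
$$

For $|j-i|\le A$, one has $R_j\le R_i+\sum_{|l-i|\le A}|r_l|$. With $A=p^{5/6}$, taking the maxima in Lemma 2 thus adds at most

$$
g^{3/2}\{3Ap\,(pS)^{1/2}\}^{1/2}\le2g^{3/2}p^{7/6}S^{1/4}.
$$

Writing $S=sg^2p^{5/3}$, the lemma now yields

$$
s\le(\kappa_1^{3/4}+2p^{-1/12})s^{1/4}+p^{-1/6}s^{1/2}.
$$

Hence $s\le\kappa_1+o(1)$, uniformly in $y$ and $g$. ∎

### A.3 *Proof of the lower bounds in Theorem 1*

*Parts (a) and (b).* A penalty of level $\alpha$ has $\sup D\ge g$. If it is non-adaptive, (4) therefore holds with $d=g$. In each case a vector $u$ will be found such that

$$
\langle u,v\rangle\le\tfrac12\|v\|^2+J(v)\quad\text{for all }v, \tag{8}
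$$

with $\|u\|^2$ asymptotic to the claimed value. At $\theta=(1-\epsilon)u$, Lemma 1 with $r=\theta$ then gives $\|b\|\le2\|z\|/\epsilon=o_P(\|u\|)$. The risk is thus at least $\{1-o(1)\}(1-\epsilon)^2\|u\|^2$, and $\epsilon$ is arbitrary.

For (a), take $u_i=g\{i-(p+1)/2\}$. Then $\langle u,v\rangle=(g/2)\sum_{i<j}(v_j-v_i)\le J(v)$, and $\|u\|^2\sim g^2p^3/12$.

For (b), take $u_i=s\{i-(p+1)/2\}$ with $s^2=2g^2(p-2)/p^2$, so that $\|u\|^2\sim g^2p^2/6$. Consider a partition with block sizes $n_k$ that separates $N$ pairs. A block of size $n_k$ has sum of squares at least $s^2n_k(n_k^2-1)/12$. The between-block sum of squares of $u$ is therefore at most

$$
\frac{s^2}{12}\Big(p^3-\sum n_k^3\Big)\le\frac{s^2pN}{4}=g^2N\Big(\frac12-\frac1p\Big).
$$

The inequality holds because each ordered triple not contained in one block has at least two separated pairs, so that $2(p^3-\sum n_k^3)\le6pN$.

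Given $v$, put $\tilde v_i=g\lfloor v_i/g+W\rfloor$ with $W$ uniform on $(0,1)$. Let $N$ count the unequal pairs in $\tilde v$. Then $E\tilde v=v$ and $EN=\sum_{i<j}\min(|v_i-v_j|/g,1)$. Also $\operatorname{var}(\tilde v_i-\tilde v_j)\le g^2\Pr(\tilde v_i\ne\tilde v_j)$, so the centered sum of squares of $\tilde v$ has expectation at most $\|v\|^2+g^2EN/p$.

Now $\langle u,\tilde v\rangle$ is at most the average of this centered sum of squares and the between-block sum of squares of $u$. Taking expectations gives

$$
\langle u,v\rangle\le\tfrac12\|v\|^2+g^2EN/4,
$$

and (8) follows from (4).

*Parts (c) and (d).* The proof first treats vectors that are constant on clusters, and then extends the result along a random path.

**Step 1: the means.** Fix $\delta\in(0,1)$, and put $\epsilon=\delta/5$ and $g'=(1-2\epsilon)g$. Define $h$, $\ell$ and $Q$ as follows.

- For (c), $h$ is the trimmed $h_1$ of Lemma 3, $\ell=p^{1/3}$ and $Q(t)=g't/2$.
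- For (d), $h$ is the trimmed $h_2$, $\ell=p^{1/4}$ and $Q(t)=(g'/4)\min(t,g')$.

The density $h$ is bounded away from zero on its support $[-a,a]$. Divide the support into $L=\lfloor2a\ell\rfloor$ equal cells with right endpoints $x_k$. Form clusters $C_k$ whose sizes $n_k$ sum to $p$ and are within one of $p$ times the cell probabilities.

Put $u_k=g(k-\bar k)$, where $\bar k=\sum kn_k/p$, and set $\theta_i=(1-\epsilon)u_k$ on $C_k$. Uniformly in $k$,

$$
n_k=\frac p\ell\{h(x_k)+o(1)\},\qquad U_k:=\sum_{l>k}n_lu_l=pg\ell\{U(x_k)+o(1)\}.
$$

Moreover $\|\theta\|^2\sim(1-\epsilon)^2g^2p\ell^2\operatorname{var}(h)$.

**Step 2: an inequality for clusters.** For large $p$, every $\beta\in\mathbb R^L$ satisfies

$$
\sum n_ku_k\beta_k\le\tfrac12\sum n_k\beta_k^2+\sum_{k<L}n_kn_{k+1}Q(|\beta_{k+1}-\beta_k|). \tag{9}
$$

In case (c), Lemma 3 gives $0\le U_k\le g'n_kn_{k+1}/2$, because $\ell^3=p$ and $1-\delta<1-2\epsilon$. The left side of (9) is $\sum U_k(\beta_{k+1}-\beta_k)$. Thus (9) holds, even without its quadratic term.

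In case (d), give $\mathbb R^L$ the inner product with weights $n_k$. Let $e_k$ be the centered indicator of $\{l>k\}$, scaled to unit norm. With $F_k=\sum_{l\le k}n_l/p$, Lemma 3 gives, for large $p$,

$$
\langle u,e_k\rangle^2=\frac{U_k^2}{pF_k(1-F_k)}\le\frac{g'^2}{2}n_kn_{k+1}, \tag{10}
$$

because $\ell^4=p$ and $1-\delta<(1-2\epsilon)^2$. This is uniform up to the endpoints, where the middle expression divided by $pg^2\ell^2$ is $O\{\min(F_k,1-F_k)\}$.

Let $\mathcal I=\{k:|\beta_{k+1}-\beta_k|>g'\}$, and let $V$ be the space of vectors that jump only at indices in $\mathcal I$. Since $u$ is increasing and centered, its projection on $V$ is $u_V=\sum_{k\in\mathcal I}c_ke_k$ with $c_k\ge0$. The $e_k$ have nonnegative inner products, so $c_k\le\langle u,e_k\rangle$. Therefore

$$
\|u_V\|^2=\sum_{k\in\mathcal I}c_k\langle u,e_k\rangle\le\sum_{k\in\mathcal I}\langle u,e_k\rangle^2 .
$$

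The distance from $\beta$ to $V$ is at most $\sqrt p\,\tau$, where $\tau=\sum_{k\notin\mathcal I}|\beta_{k+1}-\beta_k|$. It follows that

$$
\langle u,\beta\rangle-\tfrac12\|\beta\|^2=\tfrac12\|u\|^2-\tfrac12\|u-\beta\|^2\le\tfrac12\|u_V\|^2+\sqrt p\,\|u\|\,\tau .
$$

By (10), the first term on the right is covered by the terms of (9) with $k\in\mathcal I$. The second is covered by the remaining terms, since $\sqrt p\|u\|=O(gp^{5/4})$ while $g'n_kn_{k+1}$ has order $gp^{3/2}$. This proves (9).

**Step 3: most neighboring pairs are penalized.** Call $i\in C_k$ and $j\in C_{k+1}$ *linked* if $d_{ij}\in D$ and $d_{ij}\ge g'$. By (4), linked pairs have $P(t;d_{ij})\ge Q(t)$.

For such $i,j$, the distance $d_{ij}$ is distributed as $|(1-\epsilon)g+\sqrt2Z|$. Its likelihood ratio relative to $\sqrt2|Z|$ is increasing, so the Neyman–Pearson lemma gives $\Pr(d_{ij}\notin D)\le\Pr(d_{ij}>g)$. Since $g\to\infty$, both this probability and $\Pr(d_{ij}<g')$ tend to zero, uniformly over penalties of level $\alpha$.

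By the bounded differences inequality, the fraction of unlinked pairs between two adjacent clusters exceeds its mean by $p^{-1/4}$ with probability at most $\exp(-p^{-1/2}\min_k n_k)$. The cluster sizes are at least of order $p^{2/3}$. Hence there is a deterministic $\eta\to0$ such that, with probability tending to one, all these fractions are at most $\eta^2/2$. Work on that event.

**Step 4: a random path.** Call a level *good* if it is linked to at least a fraction $1-\eta$ of each adjacent cluster. At most a fraction $\eta$ of any cluster is not good.

Holding the data fixed, choose $I_1$ uniformly among the good levels of $C_1$. Then choose each $I_{k+1}$ uniformly among the good levels of $C_{k+1}$ linked to $I_k$. There are at least $(1-2\eta)n_{k+1}$ choices. With $\gamma=(1-2\eta)^{-1}$, it follows that

$$
\Pr(I_k=i)\le\frac{\gamma}{n_k},\qquad \Pr(I_k=i,\ I_{k+1}=j)\le\frac{\gamma^2}{n_kn_{k+1}} .
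$$

Define $r_i=\theta_in_k\Pr(I_k=i)$ for $i\in C_k$. Apply (9) to $\beta_k=v_{I_k}$ and average over the path. For every $v\in\mathbb R^p$, this gives

$$
\langle r,v\rangle\le(1-\epsilon)\gamma^2\{\tfrac12\|v\|^2+J(v)\}. \tag{11}
$$

In case (c), the quadratic term may again be omitted.

The multipliers $n_k\Pr(I_k=i)$ lie in $[0,\gamma]$ and average to one in each cluster. Hence $\|r-\theta\|^2\le(\gamma-1)\|\theta\|^2$. For large $p$, Lemma 1 now yields

$$
\|b\|\le4\|y-r\|/\epsilon=o_P(\|\theta\|).
$$

The risk at $\theta$ is therefore at least $\{1-o(1)\}\|\theta\|^2$. Letting $\delta\to0$ sends $\operatorname{var}(h)$ to $\kappa_1$ or $\kappa_2$, and completes the proof. ∎

### A.4 *Proof of Theorem 2*

Let $T$ index the remaining $p-2m$ levels. On $T$, use the construction for Theorem 1(c) with $g=2(1-\epsilon)(\log p)^{1/2}$ and $D=[0,g]$. Choose $\delta$ small enough that $4(1-\epsilon)^4\operatorname{var}(h)>c$.

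With probability tending to one, some tied pair has observed distance greater than $g$. If that pair is a group, Lemma 4 and monotonicity give $f\ge g/2$ on $(0,g]$.

Steps 3 and 4 provide a vector $r$, supported on $T$ and not depending on $f$, with $\|y_T-r_T\|=o_P(\|\theta_T\|)$. By (11) without its quadratic term, $\langle r,v\rangle\le J(v)$ for all $v$ and all such $f$.

Let $M=\max_{i\in T}|\theta_i|$, so that $pM^2=O(\|\theta_T\|^2)$. Let $v$ be $b$ clipped coordinatewise to $[-M,M]$. By (5), $\langle y-b,v\rangle=J(v)\ge\langle r,v\rangle$. Hence

$$
\|v_T\|^2\le\langle b_T,v_T\rangle\le M\sqrt p\,\|y_T-r_T\|+M\sqrt{2m}\,\|y-b\|.
$$

If $\|b-\theta\|\ge\|\theta_T\|$, there is nothing to prove. Otherwise $\|y-b\|\le\|\theta_T\|+\|z\|$. Since $m=o(p)$, the display then gives $\|v_T\|=o_P(\|\theta_T\|)$, uniformly in $f$. Clipping does not increase the distance to $\theta_T$, so

$$
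\|b-\theta\|\ge\|v_T-\theta_T\|\ge\{1-o_P(1)\}\|\theta_T\|. \qquad ∎
$$

### A.5 *Proof of Theorem 3*

*Part (a).* Put $H_i=\sum_{j\ne i}(y_i-y_j)^{-1}$. By (5),

$$
\|y-b\|^2=\sum_{i<j}\phi_{ij}(y_i-y_j)-J(b)\le\lambda p(p-1)/2 .
$$

Equality requires $b$ to be constant and $\phi_{ij}=\lambda/(y_i-y_j)$. By (5), this occurs exactly when $y-\bar y\mathbf1=\lambda H$. For $x=2(y-\bar y\mathbf1)/g$, the condition reads $\sum_{j\ne i}(x_i-x_j)^{-1}=x_i/2$. This is Stieltjes' characterization of the Hermite zeros (Szegő, 1975, §6.7): it says that the monic polynomial $q$ with zeros $x_i$ solves $q''-xq'+pq=0$.

*Part (b).* The upper bound follows from (a). For the lower bound, it suffices to treat fixed $p$ and $p\to\infty$ separately. Take $L=p$ in the first case and a fixed large $L$ in the second.

Form $L$ clusters of $n=\lfloor p/L\rfloor$ levels. On these clusters let $u$ equal $g\sqrt n/2$ times the zeros of $He_L$, and set $u=0$ on any leftover levels. Then $\|u\|^2=g^2n^2L(L-1)/4$. The Stieltjes equations give

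$$
\langle u,v\rangle=\lambda\sum\frac{v_i-v_j}{u_i-u_j},
$$

where the sum is over unordered pairs in different clusters.

At $\theta=(1-\epsilon)u$, all these pairs have $d_{ij}\le|u_i-u_j|$ with probability tending to one, since $\max_i|z_i|=o_P(g\sqrt n)$. Then (8) holds, and Lemma 1 gives $\|b\|=o_P(\|u\|)$. Let $\epsilon\to0$ and, in the second case, $L\to\infty$.

*Part (c).* On each region where the ordering of $y$ is fixed, Lemma 4 shows that $b$ is the isotonic regression of $y-\lambda H$. The map $y\mapsto y-\lambda H$ has the nonsingular Jacobian $I+\lambda\Lambda$, where $\Lambda$ is the graph Laplacian with edge weights $d_{ij}^{-2}$. Hence $b$ has Jacobian $\Pi(I+\lambda\Lambda)$ almost everywhere, where $\Pi$ averages within groups. Only pairs in different groups enter $\Pi\Lambda$.

If $b_k<b_{k+1}$ in the sorted data, then (5) gives

$$
\lambda/d_{k,k+1}\le\sum_{i>k}(y_i-b_i)\le\sqrt p\,\|y-b\|.
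$$

By (a), distances between groups are thus bounded below by a positive constant depending on $p$ and $\lambda$. So $b$ is Lipschitz on each ordering region. Nearly tied levels have equal fits, so by permutation symmetry the pieces agree on common boundaries. Thus $b$ is globally Lipschitz, and the identity of Stein (1981) gives

$$
\mathrm{df}=E\Big[K-1+\lambda\sum\nolimits^{*}\big(s_i^{-1}+s_j^{-1}\big)d_{ij}^{-2}\Big]. \tag{12}
$$

Here $s_i$ is the size of the group containing $i$, and $\sum^*$ runs over the $N$ separated pairs. The lower bound is immediate. For the upper bound it suffices to prove $2\lambda\sum^*d_{ij}^{-2}\le N$.

Let $H^o_i$ be the part of $H_i$ contributed by levels outside the group of $i$. Then $\langle H^o,v\rangle=\sum^*(v_i-v_j)/(y_i-y_j)$. In particular, $\langle H^o,y\rangle=N$ and $\langle H^o,b\rangle\ge0$.

Within a group, $H^o$ is nonincreasing, while the isotonic residual $y-\lambda H-b$ has nonnegative initial partial sums and total zero. Summation by parts shows that their inner product is nonnegative. Hence $\lambda\langle H^o,H\rangle\le N$.

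On the other hand,

$$
\langle H^o,H\rangle=\sum\nolimits^*\Big\{\frac2{d_{ij}^2}-\sum_{l\ne i,j}\frac1{(y_i-y_l)(y_j-y_l)}\Big\}.
$$

For any triple of levels, the three fractions of the last type sum to zero. A triple in three different groups therefore contributes nothing. A triple with $i,j$ in one group and $l$ in another contributes $1/\{(y_i-y_l)(y_j-y_l)\}$, which is positive because groups are intervals. Thus $\langle H^o,H\rangle\ge2\sum^*d_{ij}^{-2}$, with equality if $K=p$. This proves the upper bound.

Finally, take $\theta=cg\xi/2$ with $c>1$. At $y=\theta$ one has $\lambda H=y/c^2$, so $K=p$. The bracket in (12) then equals $p-1+c^{-2}p(p-1)/2$. The bracket is a bounded function of $y/g$, continuous near $c\xi/2$, so df converges to this value as $g\to\infty$. Let $c\downarrow1$. ∎

### A.6 *Proof of the Proposition*

The weights (3) satisfy $\sum_{j\ne i}w_{ij}\le g$. Hence (5) gives $|y_i-b_i|\le g$, and the risk bound follows.

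With probability at least $1-\alpha p(p-1)/2$, all $|z_i-z_j|$ are at most $g$. On this event, distances between true groups exceed $g$, so the weights between them vanish. The weights within a true group of size $n$ equal $g/n$. Taking $\phi_{ij}=(y_i-y_j)/n$ within each true group verifies (5) for the vector of group means. These means are distinct. ∎
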